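# The least index dimension of lifted formulations for quadratic SIP constraints with polyhedral index sets

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether auxiliary variables can lower the dimension of the index set of a Semi-Infinite Programming (SIP) problem. The constraint under study requires a quadratic polynomial, whose coefficients are the decision variables, to be nonnegative on a polytope of dimension $m$. An exact reformulation may use finitely many auxiliary variables, semi-infinite linear matrix inequalities of any order with globally subanalytic data, and convex analytic constraints on compact subanalytic index sets. No constraint qualification is imposed. We prove that for $m\ge 10$ every such reformulation has an index set of dimension at least $m$. In particular, the copositive cone of order $p\ge 11$ needs index dimension exactly $p-1$. For $m\ge4$ at most one dimension can be saved, and for the four-dimensional simplex this saving is possible. If the matrix inequalities may also contain auxiliary variables chosen separately for each index, the least dimension is still $m-O(\sqrt{m\log m})$.

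**KEYWORDS**

Semi-Infinite Programming (SIP), polyhedral index set, copositive cone, lifted formulation, spectrahedral shadow, immobile index.

**AMS CLASSIFICATION**

90C34, 90C22, 90C25, 14P10

## 1. Introduction

The difficulty of a Semi-Infinite Programming (SIP) problem depends strongly on the dimension of its index set. This dimension governs the size of discretizations and the cost of testing feasibility (see Hettich and Kortanek (1993), Goberna and López (1998)). It is, however, a property of the description of the feasible set, and auxiliary variables can change it drastically. For example, by the S-lemma, a quadratic polynomial is nonnegative on a ball of any dimension if and only if one linear matrix inequality (LMI) with one auxiliary variable is solvable.

Kostyukova and Tchemisova (2020) studied convex SIP problems with polyhedral index sets. They observed that their method for finding *immobile indices* on a line, that is, indices active at all feasible points, does not carry over directly to higher dimensions. Their multidimensional algorithm and optimality criterion retain semi-infinite constraints of one kind: quadratic inequalities over polyhedral sets of directions. Such constraints also define copositive programming. It is therefore natural to ask whether their index sets can be replaced by sets of smaller dimension.

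Earlier work settles whether the index set can be removed altogether in favor of finitely many LMIs. This is possible for quadratics on polytopes of dimension at most three (Diananda (1962), Anstreicher and Burer (2010)). Scheiderer (2018) found the first convex semialgebraic sets with no such description. Bodirsky et al. (2022) proved that the copositive cone of order at least five is one of them; see also Nishijima (2026) on copositivity over symmetric cones. Fawzi (2019) and Averkov (2019) bounded from below the order of the LMIs in finite descriptions. We are not aware of an earlier lower bound for the index dimension of the copositive cone that grows with its order when LMIs of unrestricted order are admitted.

In this paper, we determine the least index dimension of the general quadratic constraint on every polytope of dimension $m\ge10$. Among reformulations by subanalytic semi-infinite LMIs and convex analytic constraints, it equals $m$. For $4\le m\le9$ we determine it up to one unit. We also determine it asymptotically when some auxiliary variables may depend on the index. The reformulations may have immobile indices of any order.

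The proofs build on three known ideas. Dual certificates are chosen as functions of the index, as in Gouveia et al. (2013) and Scheiderer (2018). Variables are rescaled at rationally independent rates, as in Bodirsky et al. (2022). Forms are restricted to triangular faces, as in the treatment of the Horn form by Powers and Reznick (2021), reproduced in Example 3.4 of Bodirsky et al. (2022). The new step is to show that a single missing index dimension produces a positive semidefinite kernel along a family of monomial curves. A graph on eleven vertices then gives a copositive form that excludes every such family.

## 2. Lifted formulations and their index dimension

Let $T\subset\mathbb R^m$ be a polytope of dimension $m$, and put $p:=m+1$. Consider the linear SIP problem
$$(P):\qquad \min_{q}\ c(q)\quad\text{s.t.}\quad q(t)\ge0\ \ \forall t\in T,$$
where $q$ runs over the polynomials of degree at most two and $c$ is linear. Denote its feasible set by $Q(T)$. When $T$ is a simplex, $Q(T)$ is linearly isomorphic to the cone $\mathcal{COP}^p$ of quadratic forms nonnegative on $\mathbb R^p_+$.

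Throughout, *definable* means globally subanalytic. Semialgebraic sets and functions are definable, and so are analytic functions restricted to compact definable subsets of their domains. We use three standard facts (van den Dries (1998)): first-order constructions preserve definability, a definable family of nonempty sets has a definable selection, and definable maps do not increase dimension.

**Definition 2.1.** A *static formulation* of a set $X$, of *index dimension at most $s$*, is a representation $X=\pi(Z)$, where $\pi$ is linear and $Z$ is the set of $z\in\mathbb R^N$ such that
$$g_i(z,\tau)\le0\quad\forall\tau\in\Theta_i,\ \ i=1,\dots,k,\tag{1}$$
$$G(z,\tau)\succeq0\quad\forall\tau\in\Theta.\tag{2}$$
Here:

- the sets $\Theta,\Theta_1,\dots,\Theta_k$ are definable and have dimension at most $s$;
- each $\Theta_i$ is compact, and $g_i$ is convex in $z$ for $\tau\in\Theta_i$ and real analytic on $\mathbb R^N\times O_i$ for an open set $O_i\supset\Theta_i$;
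- $G$ is a symmetric matrix, affine in $z$, with coefficients definable in $\tau$.

In an *adjustable formulation*, (2) is replaced by
$$\forall\tau\in\Theta\ \ \exists\,\xi\in\mathbb R^{N'}:\quad G(z,\xi,\tau)\succeq0,\tag{3}$$
where $G$ is affine in $(z,\xi)$. The least possible values of $s$ are denoted by $\sigma(X)$ and $\sigma_{\rm adj}(X)$, respectively.

Clearly $\sigma_{\rm adj}\le\sigma$. Finitely many constraints of type (2) or (3) can be merged by taking a disjoint union of the index sets and padding the matrices with zeros. Thus ordinary LMIs and linear equations are available for every $s\ge0$. The results quoted above give $\sigma(Q(T))=0$ for $m\le3$.

**Theorem 2.2.** *Let $T$ be a polytope of dimension $m$.*

1. *If $m\ge10$, then $\sigma(Q(T))=m$. In particular, $\sigma(\mathcal{COP}^p)=p-1$ for $p\ge11$.*
2. *If $m\ge4$, then $\sigma(Q(T))\ge m-1$. Equality holds for the four-dimensional simplex: $\sigma(\mathcal{COP}^5)=3$.*

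**Theorem 2.3.** *Let $T$ be a polytope of dimension $m\ge3$. Let $H$ be a connected triangle-free graph on $p=m+1$ vertices, and let $b(H)$ be the largest number of vertices in an induced bipartite subgraph. Then*
$$p-b(H)\le\sigma_{\rm adj}(Q(T))\le p-4.$$
*Consequently, $\sigma_{\rm adj}(Q(T))\ge p-18\sqrt{p\ln p}$ for all sufficiently large $p$.*

For the five-cycle, Theorem 2.3 gives $\sigma_{\rm adj}(\mathcal{COP}^5)=1$, which contains the theorem of Bodirsky et al. (2022) on the copositive cone.

**Corollary 2.4.** *Let $T$ be a polytope of dimension $m\ge10$. Let $a_1,\dots,a_n$ be analytic near $T$, and suppose that their span contains all polynomials of degree at most two. Then the set $X=\{x:\sum_i x_ia_i(t)\ge0\ \forall t\in T\}$ satisfies $\sigma(X)=m$.*

Indeed, $Q(T)$ is a linear image of a linear section of $X$, so $\sigma(Q(T))\le\sigma(X)\le m$.

## 3. Dual certificates and their expansions

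### 3.1. Certificates in the presence of immobile indices

Without the Slater condition, linearization may enlarge the tangent cone and exact multipliers may not exist. The next two lemmas deal with these difficulties. In both, $\mathcal A$ is the affine hull of the convex set $Z$, and $\bar z$ is a relative interior point of $Z$.

**Lemma 3.1.** *If a closed convex cone $X$ has a static or adjustable formulation of index dimension at most $s$, then it has one of the same kind, with the same bound $s$, without constraints (1).*

**Proof.** Choose $z^0\in Z$ with $\pi z^0=0$. Let $g$ be one of the functions $g_i$, restricted to $z\in\mathcal A$, and let $\tilde g$ be its linearization in $z$ at $z^0$. We first show that, for some constant $M$,
$$|g(z,\tau)-\tilde g(z,\tau)|\le M\|z-z^0\|^2\,|g(\bar z,\tau)|\tag{4}$$
for all $\tau\in\Theta_i$ and all $z\in\mathcal A$ near $z^0$. We use the standard argument with a Bautin ideal.

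Let $B\subset Z$ be a ball of $\mathcal A$ centered at $\bar z$. For $z\in B$ and $\tau\in\Theta_i$, convexity gives
$$0\ge g(z,\tau)\ge2g(\bar z,\tau)-g(2\bar z-z,\tau)\ge2g(\bar z,\tau).\tag{5}$$
Fix $\tau^0\in\Theta_i$. Let $\mathcal O$ be the Noetherian ring of analytic germs at $\tau^0$, with maximal ideal $\mathfrak m$. The ideal $J$ generated by all $g(z,\cdot)$, $z\in B$, has finitely many generators $g(z^\nu,\cdot)$ with $z^\nu\in B$.

For each $l$, the class of $g(z,\cdot)$ in the finite-dimensional space $\mathcal O/(J+\mathfrak m^l)$ depends analytically on $z\in\mathcal A$. It vanishes on $B$, hence everywhere. So all $z$-derivatives of $g$ at $z^0$ belong to $J+\mathfrak m^l$. In the ring $(\mathcal O',\mathfrak m')$ of germs at $(z^0,\tau^0)$, it follows that $g\in J\mathcal O'+(\mathfrak m')^l$ for all $l$. By Krull's intersection theorem,
$$g(z,\tau)=\sum_\nu g(z^\nu,\tau)\,r_\nu(z,\tau)$$
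near $(z^0,\tau^0)$, with analytic $r_\nu$. Taylor's formula for $r_\nu$ and (5) give (4) for $\tau$ near $\tau^0$. Compactness of $\Theta_i$ gives it for all $\tau$.

Let $Z'$ be defined by $z\in\mathcal A$, the matrix constraint, and the inequalities $\tilde g_i(z,\tau)\le0$, $\tau\in\Theta_i$. These inequalities are affine in $z$ with definable coefficients, and $Z\subset Z'$. Given $z'\in Z'$ and $\delta>0$, set
$$z_\alpha:=z^0+\alpha(z'-z^0)+\alpha\delta(\bar z-z^0).$$
For small $\alpha>0$ this is a convex combination of $z^0,z',\bar z$. Hence it satisfies the matrix constraint, and $\tilde g_i(z_\alpha,\tau)\le-\alpha\delta|g_i(\bar z,\tau)|$. By (4), $z_\alpha\in Z$ for small $\alpha$. Thus $\pi z'+\delta\pi\bar z\in X$. Letting $\delta\to0$ gives $\pi(Z')=X$. ∎

From now on, $Z$ is given by (3) alone, with $\xi$ absent in the static case. We may assume that $\Theta\ne\emptyset$ and that $G$ has a diagonal block equal to the number $1$.

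A *certificate* is a triple $(\tau,V,\varphi)$, where $\tau\in\Theta$, $V$ is a square matrix, and $\varphi$ is an affine function on $\mathcal A$ such that
$$\varphi(z)=\operatorname{tr}\big(V^TG(z,\xi,\tau)V\big)\quad\text{whenever } z\in\mathcal A,\ G(z,\xi,\tau)\succeq0.\tag{6}$$
The certificates form a definable set, and their functions $\varphi$ are nonnegative on $Z$.

**Lemma 3.2.** *Every affine function on $\mathcal A$ that is nonnegative on $Z$ is a limit of sums of $D:=\dim\mathcal A+1$ functions taken from certificates.*

**Proof.** Fix $\tau$. Let $S:=\{(z,\xi):z\in\mathcal A,\ G(z,\xi,\tau)\succeq0\}$, and let $Z_\tau$ be its projection to $\mathcal A$. The range of $G$ at a relative interior point of $S$ contains its range at every point of $\operatorname{aff}S$. Compressed to this range, the LMI is strictly feasible on $\operatorname{aff}S$.

By semidefinite duality, an affine function $\varphi\ge0$ on $Z_\tau$ therefore equals $\operatorname{tr}(UG)+\beta$ on $S$, with $U\succeq0$ and $\beta\ge0$. The block $1$ absorbs $\beta$. Factoring $U=VV^T$ gives a certificate for $\varphi$.

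The point $\bar z$ is interior, relative to $\mathcal A$, to every $Z_\tau$. Hence $\operatorname{cl}Z=\bigcap_\tau\operatorname{cl}Z_\tau$. This is the solution set of all the certified inequalities $\varphi\ge0$, which include $1\ge0$. The semi-infinite Farkas lemma (Goberna and López (1998)) places every affine function nonnegative on this set in the closed convex cone generated by these $\varphi$. Carathéodory's theorem bounds the number of summands. ∎

### 3.2. Expansions along monomial curves

For $\lambda>0$ and $w,u\in\mathbb R^p$, write $\lambda^wu:=(\lambda^{w_1}u_1,\dots,\lambda^{w_p}u_p)$. Fix numbers $0<\omega_1<\dots<\omega_p$ that are linearly independent over $\mathbb Q$. The *weight* of a monomial $t^\alpha$, $\alpha\in\mathbb Q^p$, is $\omega^T\alpha$. Distinct monomials have distinct weights.

A statement about $t$ holds *eventually* if, for each compact subset $U$ of the open orthant $\mathbb R^p_{++}$, it holds on $\{\varepsilon^\omega u:u\in U\}$ for all sufficiently small $\varepsilon>0$. The symbols $O$ and $o$ refer to $\varepsilon\to0$ and are uniform on each such $U$.

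**Lemma 3.3.** *A definable function $g$ that is eventually defined eventually has an expansion*
$$g(t)=\sum_{\alpha\in\mathbb Q^p}c_\alpha t^\alpha,$$
*converging uniformly for $u\in U$. For each $L$, only finitely many nonzero terms have weight at most $L$, and the sum of the other terms is $o(\varepsilon^L)$.*

In particular, $g=O(\varepsilon^{-L})$ for some $L$ independent of $U$. Unless $g$ is eventually zero, $g=c\,t^\alpha(1+o(1))$ with $c\ne0$. We call this $\alpha$ the *leading exponent*.

**Proof.** A *term* is an expression built from coordinates and constants by sums, products, reciprocals, roots and restricted analytic functions. The latter are analytic near a cube and set to zero outside it. By van den Dries et al. (1994, Section 2), each definable set is a Boolean combination of positivity sets of terms, and each definable function is given piecewise by finitely many terms.

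Call a function *regular* if it eventually equals
$$t^\gamma\Phi(t^{\beta_1},\dots,t^{\beta_k}),$$
where $\Phi$ is a convergent power series, the exponents are rational, and all $t^{\beta_i}$ have positive weight. A regular function has the required expansion. Sums and products of regular functions are regular.

Write $\Phi(y)$ as a Taylor polynomial plus $\sum_{|\nu|=n}y^\nu\Phi_\nu(y)$ with $n$ large, and collect equal monomials in $t$. This shows that a regular function is either eventually zero or eventually of the form
$$c\,t^\alpha\big(1+\Phi_1(t^{\beta'_1},\dots,t^{\beta'_l})\big),\qquad c\ne0,\quad\Phi_1(0)=0,$$
where the $t^{\beta'_i}$ have positive weight. Hence its sign is eventually constant, and its reciprocal and roots are regular.

Regular arguments of a restricted analytic function are eventually outside the cube or eventually inside it. In the second case, each argument is a convergent series in monomials of positive weight, so the composition is regular. By induction, every term is regular.

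It follows that each definable set eventually contains $t$ or eventually does not. So $g$ eventually coincides with a single term. ∎

The next lemma says that a definable map into a set of dimension $s$ depends on at most $s$ monomials, after a small change of variables.

**Lemma 3.4.** *Let $\tau(t)$ be an eventually defined definable map with values in $\Theta$, where $\dim\Theta\le s$. There are a subspace $\Lambda\subset\mathbb Q^p$ with $\dim\Lambda\le s$ and an eventually defined definable map $\Psi$ with $\Psi_i(t)=t_i(1+o(1))$ such that all exponents in the expansion of $\tau\circ\Psi$ belong to $\Lambda$.*

**Proof.** Let $\Lambda$ be the set of leading exponents of the functions $a\circ\tau$, where $a:\Theta\to\mathbb R$ is definable. Taking products and rational powers of absolute values shows that $\Lambda$ is a subspace. Choose a basis $\gamma_1,\dots,\gamma_k$ of $\Lambda$ and definable functions $a_l$ with $a_l(\tau(t))=t^{\gamma_l}(1+o(1))$. Extend the basis to a basis $\gamma_1,\dots,\gamma_p$ of $\mathbb Q^p$.

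Define $R(t)\in\mathbb R^p_{++}$ by
$$R(t)^{\gamma_l}=a_l(\tau(t))\quad(l\le k),\qquad R(t)^{\gamma_l}=t^{\gamma_l}\quad(l>k).$$
On each compact set, the maps $R_\varepsilon(u):=\varepsilon^{-\omega}R(\varepsilon^\omega u)$ are continuous for small $\varepsilon$ and converge uniformly to the identity. Apply Brouwer's theorem to $u'\mapsto u+u'-R_\varepsilon(u')$ on the box $[u/2,2u]$. It shows that eventually $t$ has a preimage under $R$ in $[t/2,2t]$. Let $\Psi(t)$ be a definable choice of such a preimage. Then $\Psi_i(t)=t_i(1+o(1))$ and, eventually,
$$a_l(\tau(\Psi(t)))=t^{\gamma_l},\qquad l\le k.\tag{7}$$
By (7), the image of $\Theta$ under $(a_1,\dots,a_k)$ has interior points. Hence $k\le s$.

Suppose that a component $\tau_i\circ\Psi$ has an exponent outside $\Lambda$, and let $\alpha$ be the one of least weight. The finitely many preceding terms sum to $b(t^{\gamma_1},\dots,t^{\gamma_k})$ for a definable function $b$. Put
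$$a(\tau):=\tau_i-b(a_1(\tau),\dots,a_k(\tau)).$$
By (7), $a\circ\tau\circ\Psi$ has leading exponent $\alpha$. Composition with $\Psi$ preserves leading terms, so $\alpha\in\Lambda$, a contradiction. ∎

## 4. Determination of the index dimension

### 4.1. Signomials

A *signomial* is a finite sum $\sum c_\alpha u^\alpha$ with rational exponents, regarded as a function on the open orthant. If its exponents are nonnegative, it extends continuously to the closed orthant, and its restrictions to faces are signomials.

A finite-dimensional space of signomials is normed by the supremum on a cube $[1,2]^n$. So a sequence in that space which is bounded on the cube has a locally uniformly convergent subsequence. The sums of squares of its elements form a closed cone, because integration over the cube bounds their Gram matrices.

**Lemma 4.1.** *Let $g$ be a signomial and $M$ a constant.*

1. *If $|g|\le M\sum_{l=1}^k u^{\beta_l}$, then all exponents of $g$ lie in $\operatorname{conv}\{\beta_1,\dots,\beta_k\}$.*
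2. *Let $\ell_1,\dots,\ell_k$ be linear forms in three variables, each with three nonzero coefficients that are not all of one sign. If $|g|\le M|\ell_1\cdots\ell_k|$ on $\mathbb R^3_{++}$, then $g$ is a constant multiple of $\ell_1\cdots\ell_k$.*

**Proof.** If the first assertion fails, there is a vector $v$ such that $v^T\alpha$ has a unique maximizer among the exponents of $g$, with maximum greater than every $v^T\beta_l$. The bound then fails at $u=(\rho^{v_i})_i$ for large $\rho$.

For the second assertion, the first shows that a substitution $u_i=x_i^n$ turns $g$ into a form of degree $kn$. The equation $\ell_1(x_1^n,x_2^n,x_3^n)=0$ defines a smooth, hence irreducible, complex projective curve. The form $g$ vanishes at its infinitely many positive points, so it is divisible by $\ell_1(x_1^n,x_2^n,x_3^n)$. The quotient satisfies the same bound with $\ell_1$ omitted. After $k$ divisions a constant remains. ∎

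### 4.2. Decomposition of copositive forms

Let $\Delta$ be the standard simplex in $\mathbb R^p$, with vertices $e_1,\dots,e_p$.

**Proposition 4.2.** *Suppose that $Q(T)$ has a static or adjustable formulation of index dimension at most $s$. Then every $F\in\mathcal{COP}^p$ is a finite sum of nonnegative signomials $h$, each with the following properties.*

*(a) For some $I\subset\{1,\dots,p\}$ with $|I|\ge p-s$, the restriction of $h$ to the face $\mathbb R^I_+$ is a sum of squares of signomials.*

*(b) If the formulation is static, there is a subspace $W\subset\mathbb Q^p$ with $\dim W\ge p-s$ such that, for each $w\in W$, some signomial $K(u,v)$ with exponents in $\Delta\times\Delta$ satisfies*
$$K(u,u)=h(u),\qquad \big(K(\lambda_a^wu,\lambda_b^wu)\big)_{a,b=1}^n\succeq0\tag{8}$$
*for all $u\in\mathbb R^p_+$, $n\ge1$ and $\lambda_1,\dots,\lambda_n>0$.*

**Proof.** *Step 1: coordinates.* Identify $Q(T)$ with the quadratic forms nonnegative on the cone $\mathcal C\subset\mathbb R^p$ over $T$. Take a chain of faces
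$$\{0\}=\mathcal C_0\subset\mathcal C_1\subset\dots\subset\mathcal C_p=\mathcal C,\qquad\dim\mathcal C_i=i.$$
Choose a linear function $t_i\ge0$ on $\mathcal C$ that vanishes on $\mathcal C_{i-1}$ but not on $\mathcal C_i$. Choose $v_i\in\mathcal C_i$ with $t_i(v_i)=1$.

The matrix $(t_i(v_l))$ is upper triangular with unit diagonal, so the $t_i$ are coordinates, and in them $\mathcal C\subset\mathbb R^p_+$. When $t$ is expanded in the basis $v_1,\dots,v_p$, the coefficient of $v_i$ is $t_i$ plus a linear combination of $t_{i+1},\dots,t_p$. This is eventually positive because $\omega_1<\dots<\omega_p$. Thus $\mathcal{COP}^p\subset Q(T)$, and $t\in\mathcal C$ eventually.

*Step 2: the summands.* Remove constraints (1) by Lemma 3.1. For $\theta\in\mathbb R^p_{++}$, choose $z(\theta)\in Z$ definably so that $\pi z(\theta)$ is the form $F(t_1/\theta_1,\dots,t_p/\theta_p)$. Set
$$z_\varepsilon:=(1-\varepsilon)\,z(\varepsilon^{\omega_1},\dots,\varepsilon^{\omega_p})+\varepsilon\bar z\in Z.$$
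Then $(\pi z_\varepsilon)(\varepsilon^\omega u)\to F(u)$. By Lemma 3.3, $\|z_\varepsilon\|=O(\varepsilon^{-L_0})$ for some $L_0\ge1$. Fix a monomial $t^\kappa$ of weight greater than $L_0$.

For $t\in\mathcal C\cap\mathbb R^p_{++}$, the affine function $z\mapsto(\pi z)(t)$ is nonnegative on $Z$. By Lemma 3.2, there are definable families of certificates $(\tau_j(t),V_j(t),\varphi_j(t))$, $j=1,\dots,D$, such that $\sum_j\varphi_j(t)$ is within $t^\kappa$ of this function, in a fixed Euclidean norm. Therefore
$$h_{j,\varepsilon}(u):=\varphi_j(\varepsilon^\omega u)(z_\varepsilon)\ge0,\qquad\sum_jh_{j,\varepsilon}=F+o(1).$$

Truncate the expansions of the coefficients of $\varphi_j$ at weight $L_0$. This shows that $h_{j,\varepsilon}$ differs by $o(1)$ from an element of a fixed finite-dimensional space of signomials. Along a sequence $\varepsilon\to0$, each $h_{j,\varepsilon}$ thus converges locally uniformly to a signomial $h_j\ge0$, and $\sum_jh_j=F$. By Lemma 4.1, the exponents of $h_j$ lie in $2\Delta$.

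Fix $j$ and drop it from the notation. Apply Lemma 3.4 to $\tau(t)$, and replace the whole certificate by its composition with $\Psi$. Since $\Psi_i(t)=t_i(1+o(1))$, the new functions $h_\varepsilon$ have the same limit $h$. For $u,u'$ in any fixed compact set and small $\varepsilon$, we now have
$$\tau(\varepsilon^\omega u)=\tau(\varepsilon^\omega u')\quad\text{if }u^\gamma=(u')^\gamma\text{ for all }\gamma\in\Lambda.\tag{9}$$

*Step 3: proof of (b).* Put $W:=\Lambda^\perp$ and fix $w\in W$. With $t=\varepsilon^\omega u$, define
$$k_\varepsilon(u,\lambda):=\operatorname{tr}\big(V(t)^T\,G(z_\varepsilon,\tau(t))\,V(\lambda^wt)\big).$$
By (6), $k_\varepsilon(u,1)=h_\varepsilon(u)$. By (9), the points $\lambda_a^wt$ eventually have the same index $\tau$, and the matrix $G(z_\varepsilon,\tau)$ is positive semidefinite. Hence
$$\big(k_\varepsilon(\lambda_a^wu,\lambda_b/\lambda_a)\big)_{a,b}$$
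is a Gram matrix. In particular, $k_\varepsilon(u,\lambda)^2\le h_\varepsilon(u)h_\varepsilon(\lambda^wu)$, so $k_\varepsilon$ is locally bounded.

The entries of $V$, the coefficients of $G(\cdot,\tau(t))$ and the vector $z_\varepsilon$ grow at most like a fixed power of $1/\varepsilon$. Truncate the expansions of the first two at a sufficiently large weight. Then $k_\varepsilon$ differs by $o(1)$ from an element of a fixed finite-dimensional space of signomials in $(u,\lambda)$. A subsequence converges to a signomial $k$ with the same Gram property and with $k(u,1)=h(u)$.

Since $h\le F$, for some constant $M$ we have
$$|k(u,\lambda)|\le M\Big(\sum_iu_i\Big)\Big(\sum_i\lambda^{w_i}u_i\Big).$$
By Lemma 4.1, each monomial of $k$ can be written as $u^\alpha(\lambda^wu)^\beta$ with rational $\alpha,\beta\in\Delta$. Choose one such expression for each monomial. This gives $K$ with $k(u,\lambda)=K(u,\lambda^wu)$. Property (8) follows for positive $u$, and by continuity for all $u\ge0$.

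*Step 4: proof of (a).* We first bound the matrices in (3). For $\eta>0$, let $Z(\eta)$ consist of the points of $\mathcal A$ of norm at most $1/\eta$ whose $\eta$-ball in $\mathcal A$ lies in $\operatorname{cl}Z$. This is a compact subset of the relative interior of $Z$. For each $\tau$, the function
$$z\mapsto\inf\{\|G(z,\xi,\tau)\|:\ G(z,\xi,\tau)\succeq0\}$$
is finite and convex on $Z$. Its supremum $\mu(\tau,\eta)$ on $Z(\eta)$, taken to be zero if that set is empty, is therefore finite and definable. Eventually $z_\varepsilon\in Z(t^\kappa)$. By Lemma 3.3, $\mu(\tau(t),t^\kappa)=O(\varepsilon^{-L_1})$ for a fixed $L_1$.

Choose $I$ with $\mathbb Q^I\oplus\Lambda=\mathbb Q^p$, so that $|I|\ge p-s$. For $i\notin I$, take $\nu_i\in\mathbb Q^I$ with $e_i-\nu_i\in\Lambda$. These differences form a basis of $\Lambda$. For $\delta>0$ and $y\in[1,2]^I$, define $u(y,\delta)$ by
$$u_i=y_i\quad(i\in I),\qquad u_i=\delta y^{\nu_i}\quad(i\notin I).$$

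Fix $\delta$. By (9), for small $\varepsilon$ the index $\tau(t)$ at $t=\varepsilon^\omega u(y,\delta)$ does not depend on $y$. So (6) gives
$$h_\varepsilon(u(y,\delta))=\operatorname{tr}\big(V(t)^TG_\varepsilon V(t)\big),$$
where $G_\varepsilon\succeq0$ is independent of $y$ and $\|G_\varepsilon\|=O(\varepsilon^{-L_1})$.

Truncating $V$ at a sufficiently large weight, independent of $\delta$, changes this expression by $o(1)$. The truncated expression is a sum of squares from a finite-dimensional space of signomials in $y$. This space depends on neither $\varepsilon$ nor $\delta$, and its cone of sums of squares is closed. Letting first $\varepsilon\to0$ and then $\delta\to0$ proves (a). ∎

### 4.3. Forms associated with triangle-free graphs

Let $H$ be a connected triangle-free graph on $p\ge3$ vertices. Define
$$F_H(u):=\Big(\sum_iu_i\Big)^2-4\sum_{\{i,k\}\text{ edge of }H}u_iu_k=u^TAu.$$
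Here $A_{ik}=-1$ on edges and $A_{ik}=1$ otherwise. By the theorem of Motzkin and Straus (1965), $F_H\ge0$ on $\mathbb R^p_+$.

By a *path* we always mean three distinct vertices $(i,k,l)$ with $k$ adjacent to $i$ and $l$. On the corresponding face of the orthant, $F_H=\ell^2$, where $\ell=u_i-u_k+u_l$.

Let $h$ be a signomial with $0\le h\le F_H$. By Lemma 4.1, on this face $h$ is a multiple of $\ell^2$. Every edge belongs to a path, so connectedness implies that $h(e_i)$ is independent of $i$. Apply Proposition 4.2 to $F_H$. Since $F_H(e_i)=1$, one of the summands satisfies
$$h(e_i)=c>0\quad\text{for all } i.\tag{10}$$
From now on, $h$ denotes such a summand.

Call a vertex *remote* from an edge if it is distinct from, and nonadjacent to, both ends of the edge.

**Lemma 4.3.** *Suppose that $H$ has diameter two and that $w$ and $K$ are as in Proposition 4.2(b) for this summand $h$. Let $j$ be remote from an edge $\{i,k\}$.*

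*(A) The numbers $w_i,w_k,w_j$ are not pairwise distinct.*

*(B) If this edge belongs to a path, then $w_j$ is neither greater than all three values of $w$ on the path nor smaller than all three.*

**Proof.** The function $K$ is continuous on $\mathbb R^p_+\times\mathbb R^p_+$ and homogeneous of degree one in each argument. Thus the matrix inequality in (8) survives positive rescaling of the individual points and passage to limits.

We use the following limit. Let $y\ge0$, and let $b$ be a vertex such that all values of $w$ on the support of $y$ are smaller than $w_b$. For small fixed $\delta>0$ and $\rho\to\infty$,
$$u:=y+\rho^{-\delta}e_b\to y,\qquad\rho^{\delta-w_b}\,(\rho^wu)\to e_b.\tag{11}$$
If those values are all greater than $w_b$, the same holds with $-w$ in place of $w$. In either case, (8) gives
$$K(y,e_b)^2\le h(y)h(e_b)\le F_H(y).\tag{12}$$

On the face of any path, (8) gives $|K(u,\lambda^wu)|\le|\ell(u)\ell(\lambda^wu)|$. For fixed $\lambda$, Lemma 4.1 shows that the function on the left, without absolute values, is a constant multiple of the product on the right. Evaluation at a vertex and (10) identify the constant:
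$$K(u,\lambda^wu)=c\,\ell(u)\ell(\lambda^wu).$$
Any two vertices $a,b$ of $H$ lie on a common path. If $w_a\ne w_b$, use (11) with $y=e_a$ inside that face. We obtain
$$K(e_a,e_b)=cA_{ab}\quad\text{whenever }w_a\ne w_b\text{ or }a=b.\tag{13}$$

Suppose that (B) fails. By (12) and Lemma 4.1, the function $y\mapsto K(y,e_j)$ is a multiple of $\ell(y)$ on the face of the path. Hence $K(e_i,e_j)=-K(e_k,e_j)$. By (13), both numbers equal $c>0$, a contradiction.

Suppose that (A) fails. Rename the three vertices $a,b,d$ so that $w_a<w_b<w_d$, and put $u:=e_b+\rho^{-\delta}(e_a+e_d)$ with small $\delta>0$. After positive rescaling, the points $\rho^{-w}u,\ u,\ \rho^wu$ tend to $e_a,e_b,e_d$. By (8) and (13), the principal submatrix of $A$ on $\{i,k,j\}$ is positive semidefinite. But $F_H(e_i+e_k-e_j)=-3$. ∎

### 4.4. Proofs of the main theorems

A *twin* of a vertex is a new vertex with the same neighbors. Adding twins to a triangle-free graph of diameter two preserves both properties.

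**Proof of Theorem 2.2, part 1.** The original constraint gives $\sigma(Q(T))\le m$. Suppose that $p\ge11$ and that there is a static formulation with $s\le p-2$.

Let $H_0$ be the Andrásfai graph on $\mathbb Z_{11}$, in which $i$ and $k$ are adjacent when $i-k\in\{4,5,6,7\}$. The sums of two such residues are exactly $8,9,10,0,1,2,3$. Hence $H_0$ is triangle-free and has diameter two. The vertices remote from an edge $\{a,a+5\}$ are exactly
$$a+2,\quad a+3,\quad a+8.\tag{14}$$

Form $H$ by adding $p-11$ twins of the vertex $0$. The subspace $W$ of Proposition 4.2(b) has dimension at least two, so it contains a nonconstant vector $w$. After exchanging $0$ with a twin if necessary, $w$ is nonconstant on $H_0$.

Choose a threshold strictly between two consecutive values of $w$ on $H_0$. Color the vertices of $H_0$ according to their side of the threshold, so that both colors occur. By Lemma 4.3(B), if an edge belongs to a monochromatic path, then all vertices remote from it have the color of that path.

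One color, say red, has at least six vertices. The edges $\{a,a+5\}$ form a cycle of length eleven, so one of them has two red ends. At least four other vertices are red, and only three are remote from this edge. Therefore the edge belongs to a red path, and the vertices (14) are red.

These vertices form the path $(a+2,\,a+8,\,a+3)$, which contains the edge $\{a+3,(a+3)+5\}$. The argument can thus be repeated with $a+3$ in place of $a$. Since $3$ generates $\mathbb Z_{11}$, all vertices are red, a contradiction. ∎

**Proof of Theorem 2.2, part 2.** Suppose that $p\ge5$ and that there is a static formulation with $s\le p-3$. Let $H$ be the cycle on $\mathbb Z_5$ together with $p-5$ twins of $0$. Now $\dim W\ge3$. The vectors with at most two distinct components form a finite union of planes, so some $w\in W$ takes at least three values.

If $w$ is constant on $\{1,2,3,4\}$, we may assume that $w_0$ is different from this constant. This contradicts (B) for the path $(1,2,3)$, since $0$ is remote from $\{2,3\}$.

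Otherwise, after exchanging $0$ with a twin if necessary, $w$ takes at least three values on the cycle. Merge its level sets on the cycle into exactly three color classes. One class is a single vertex, which we relabel $0$ by rotating the cycle. The pairs $\{1,3\},\{3,2\},\{2,4\}$ connect the other four vertices, so one of these pairs has two colors. Together with $0$, each of these pairs forms an edge and a vertex remote from it. This contradicts (A).

The remaining inequality $\sigma(\mathcal{COP}^5)\le3$ is proved in Section 5. ∎

**Proof of Theorem 2.3.** Take an adjustable formulation of index dimension at most $s$, and take $h$ as in (10). By Proposition 4.2(a), $h=\sum_\nu q_\nu^2$ on a face $\mathbb R^I_+$ with $|I|\ge p-s$.

Since $q_\nu^2\le F_H$, Lemma 4.1 shows that $q_\nu$ has nonnegative exponents and is a multiple of $\ell$ on each path inside $I$. Hence the values $q_\nu(e_i)$ change sign from one vertex to the next along every cycle in $I$. On an odd cycle they must all vanish, contrary to (10). So $I$ induces a bipartite graph, and $p-s\le b(H)$.

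Kim (1995) proved that, for all sufficiently large $p$, some triangle-free graph on $p$ vertices has independence number at most $9\sqrt{p\ln p}$. Joining its components by bridges preserves these properties. The resulting graph has $b(H)\le18\sqrt{p\ln p}$.

For the upper bound, triangulate the cone over $T$. A simplicial cone with generators $v_1,\dots,v_p$ is the union of the cones generated by the columns of
$$P(\tau):=(v_1,v_2,v_3,\tau),\qquad\tau\in\operatorname{conv}\{v_4,\dots,v_p\}.$$
By Diananda (1962), a copositive matrix of order four is the sum of a positive semidefinite matrix and an entrywise nonnegative matrix. Thus a form with matrix $B$ is nonnegative on the cone generated by $P(\tau)$ if and only if $P(\tau)^TBP(\tau)-\xi\succeq0$ for some entrywise nonnegative symmetric $\xi$. These conditions give an adjustable formulation of index dimension $p-4$. ∎

### 4.5. Remarks

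- Some regularity of the data is necessary for any lower bound. With merely continuous data, a space-filling curve replaces $T$ by an interval.
- The theorems concern exact descriptions of the whole cone $Q(T)$. A particular problem with few variables, or an approximation of the cone, may need a smaller index set.
- By homogenization, Theorem 2.2 applies to the quadratic forms nonnegative on any pointed polyhedral cone of dimension $p\ge11$. This includes the cone of feasible directions at a vertex of a $p$-dimensional polyhedral index set.

## 5. Example

We construct a static formulation of $\mathcal{COP}^5$ of index dimension three. This completes the proof of Theorem 2.2 and shows that its first part does not extend to all $m\ge4$.

For a two-element set $S\subset\{1,\dots,5\}$, let $\Delta_S$ and $\Delta_{S^c}$ be the faces of $\Delta$ supported on $S$ and on its complement. Let $X_S$ be the cone of symmetric matrices $B$ such that
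$$\begin{pmatrix}y^TBy&y^TBv\\ y^TBv&v^TBv\end{pmatrix}\succeq0\qquad\forall(y,v)\in\Delta_S\times\Delta_{S^c}.\tag{15}$$
The index set in (15) has dimension $1+2=3$.

Let $E_S$ be the diagonal matrix with entries $-1$ on $S$ and $1$ elsewhere. Condition (15) says precisely that both $B$ and $E_SBE_S$ are copositive. In particular, $X_S$ contains all positive semidefinite matrices and is invariant under positive diagonal scaling.

Let $\mathcal N$ be the cone of entrywise nonnegative symmetric matrices. We claim that
$$\mathcal{COP}^5=\mathcal N+\sum_{|S|=2}X_S.\tag{16}$$
The right side is contained in the left, so it suffices to check the extremal rays of $\mathcal{COP}^5$.

By Hildebrand (2012), each such ray is generated by a positive semidefinite matrix, by a matrix in $\mathcal N$, or, up to permutation and positive diagonal scaling, by a symmetric matrix $B$ with
$$B_{ii}=1,\qquad B_{i,i+1}=-\cos\psi_i,\qquad B_{i,i+2}=\cos(\psi_i+\psi_{i+1}).$$
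Here the indices are taken modulo five, $\psi_i\ge0$, and $\delta:=\pi-\sum_i\psi_i>0$. The case $\psi=0$ is the Horn matrix.

For such a matrix take $S=\{3,5\}$, and set
$$\theta_1=0,\quad\theta_2=\pi-\psi_1,\quad\theta_3=\pi-\psi_1-\psi_2,\quad\theta_4=\psi_4+\psi_5,\quad\theta_5=\psi_5.$$
The matrix $C:=(\cos(\theta_i-\theta_k))$ is positive semidefinite. It agrees with $E_SBE_S$ except in the following entries and their transposes:

| Entry | $E_SBE_S$ | $C$ |
|---|---|---|
| $(3,4)$ | $\cos\psi_3$ | $\cos(\psi_3+\delta)$ |
| $(2,4)$ | $\cos(\psi_2+\psi_3)$ | $\cos(\psi_2+\psi_3+\delta)$ |
| $(3,5)$ | $\cos(\psi_3+\psi_4)$ | $\cos(\psi_3+\psi_4+\delta)$ |

All these angles lie in $[0,\pi]$, so $E_SBE_S-C\in\mathcal N$. Hence $E_SBE_S$ is copositive and $B\in X_S$. This proves (16).

Thus $\mathcal{COP}^5$ is described by linear constraints and ten semi-infinite LMIs of order two on three-dimensional prisms. By Section 4.4, no static formulation has a smaller index dimension.

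## 6. Conclusions

We have shown that the general quadratic SIP constraint on a polytope of dimension at least ten already has the least possible index dimension among the static formulations of Definition 2.1. This holds for any number of auxiliary variables, any order of the matrix inequalities, and any pattern of immobile indices. Adjustable formulations can save some dimensions, but only a vanishing fraction of them as the dimension grows.

Two questions remain open. For $4\le m\le9$ we have $\sigma(Q(T))\in\{m-1,m\}$, and we have decided between these values only for the four-dimensional simplex. For large $p$, the difference $p-\sigma_{\rm adj}(\mathcal{COP}^p)$ lies between $4$ and $18\sqrt{p\ln p}$, and we have not determined its order of growth.
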